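# Finding the prenucleolus of any $n$-person cooperative game by a single linear program with subexponentially many variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games; Nucleolus; Linear programming formulations; Probabilistic polynomials

## Abstract

We prove that the nucleolus over the pre-imputations (the prenucleolus) of every $n$-person game solves a single linear program with $2^{O(\sqrt n\log^{5/2}n)}$ variables and $O(n^32^n)$ constraints. The constraint coefficients belong to $\{-1,0,1\}$, and the game appears only in the right-hand side. Polynomially many variables suffice if $n^{O(n)}$ constraints are allowed. For integer worths of polynomial length, they suffice with $n^{O(1)}2^n$ constraints. Conversely, a program with $D$ variables that is valid for all games, and in which the worths of proper coalitions appear only as lower bounds of individual constraints, has $\Omega(2^nn/\log D)$ constraints. The results are asymptotic, and the first program is obtained by a probabilistic argument.

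## 1. Introduction

This paper studies how many variables are needed to obtain the nucleolus of Schmeidler [18] from one linear program. Kohlberg [10] gave the first such program. It has $n+1$ variables, but one constraint for each ordering of the coalitions. Owen [13] lowered the number of constraints to $O(4^n)$, at the price of exponentially many variables and very large coefficients. Puerto and Perea [17] obtained coefficients in $\{-1,0,1\}$ with $O(4^n)$ variables and constraints. They also reported that $O(k_{max}2^n)$ constraints were enough on their test games, with $k_{max}$ close to $n$. Their objective is an ordered weighted sum, so Goemans' formulation of the permutahedron [6] reduces both counts to $O(n2^n)$. General representations of piecewise linear maps [8] use few variables, but give no comparable bound on the constraints.

Sequential methods [4, 12, 16] have a different shape. Their programs can be written with about $n$ variables and one constraint per coalition, which is what makes constraint generation possible [7]. By contrast, every published single program that we know of with $2^{O(n)}$ constraints has at least as many variables as there are proper coalitions. This raises the question of whether exponential dimension is the price of using only one program.

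We show that it is not. Table 1 summarizes the sizes. We also prove that, for programs that take in the worths as ours and that of [17] do, a polynomial factor in front of $2^n$ is unavoidable in the dimension that we reach.

**Table 1.** Single linear programs for the prenucleolus.

| Program | Games | Variables | Constraints |
|---|---|---|---|
| Kohlberg [10] | all | $n+1$ | $O((2^n)!)$ |
| Owen [13] | all | $O(2^n)$ | $O(4^n)$ |
| Puerto and Perea [17] | all | $O(4^n)$ | $O(4^n)$ |
| [17] combined with [6] | all | $O(n2^n)$ | $O(n2^n)$ |
| Theorem 3.1(i) | all | $2^{O(\sqrt n\log^{5/2}n)}$ | $O(n^32^n)$ |
| Theorem 3.1(ii) | all | $n^{O(1)}$ | $n^{O(n)}$ |
| Theorem 3.1(iii) | $b$-bit integer worths | $b\,n^{O(1)}$ | $n^{O(1)}(2^n+b)$ |

The difficulty is that a sequential method branches on the set of coalitions whose payoff is already fixed. This set changes discontinuously with the game, whereas the optimal set of a linear program moves continuously with its right-hand side. We therefore store a description of each such set multiplied by the gap between two consecutive excess levels. The gaps may have unrelated magnitudes, so each coalition needs one constraint that is exact for all levels at once. We obtain these constraints from random polynomials of degree about $\sqrt n$ that err only upwards.

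Several tools are borrowed. Testing membership in a subspace modulo small primes was used for the nucleolus by Pashkovich [14] and by Könemann and Toth [11]. Interpolation on a window of width about $\sqrt n$, combined with random shifts, follows Alman and Williams [1, 2]. The simulation of Boolean circuits by linear programs goes back to Dobkin et al. [5]; see [20] for recent work on turning algorithms into circuits of sums, differences and maxima. The lower bound uses the linear algebra method [3].

Section 2 collects definitions and a standard lemma. Section 3 constructs the programs, and Section 4 discusses their limitations and proves the lower bound. Section 5 gives an example.

## 2. Background

Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $\mathcal C$ be the set of non-empty proper subsets of $N$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and

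$$I=\{x\in\mathbb R^n:x(N)=v(N)\},\qquad E=\{u\in\mathbb R^n:u(N)=0\},\qquad d=\dim E=n-1.$$

The excess of $S$ at $x$ is $e(S,x)=v(S)-x(S)$. The *prenucleolus* $\nu$ is the unique point of $I$ that lexicographically minimizes the vector of excesses of $\mathcal C$ arranged in non-increasing order [15]. This is the solution treated in [17]. It equals the nucleolus over the imputations whenever it is individually rational, for instance in superadditive games and in games with a non-empty core.

For $t\in\mathbb R$ put

$$\mathcal D(t)=\{S\in\mathcal C:e(S,\nu)\ge t\},\qquad L(t)=\{u\in E:u(S)=0\ \ \forall S\in\mathcal D(t)\}.$$

We need the easy half of Kohlberg's criterion [9, 15]:

$$u\in E,\quad u(S)\ge0\ \ \forall S\in\mathcal D(t)\quad\Longrightarrow\quad u\in L(t).\tag{1}$$

Indeed, otherwise $\nu+\varepsilon u$ would be lexicographically better than $\nu$ for small $\varepsilon>0$.

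We call a linear program *coalitional* if its objective and its matrix do not depend on the game, and each constraint is of one of two kinds:

- an inequality $\lambda(z)\ge v(S)$, with $\lambda$ linear and $S\in\mathcal C$, called a *constraint of $S$*;
- an equation or inequality whose right-hand side is a fixed affine function of $v(N)$.

For a fixed value of its parameter, program (5) of [17] is coalitional. A program *finds the prenucleolus* of $v$ if it has an optimal solution and $n$ designated variables equal $\nu$ in every optimal solution.

Our programs are assembled from *steps*. A step introduces new variables and linear constraints, which may also involve the *outputs* of earlier steps. It may name one new variable as its *target*, to be minimized, and it declares some new variables as outputs. A sequence of steps is *well posed* for a game if each step in turn, with the earlier outputs fixed, has an optimal solution and its outputs are the same in all its optimal solutions. The following lemma is the usual conversion of priorities into weights.

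**Lemma 2.1.** *Consider a sequence of steps with $D$ variables in total, coefficients in $\{-1,0,1\}$ and targets $z_1,\dots,z_q$, in this order. Let $\delta=1/(D!+1)$. If the sequence is well posed for a game, then minimizing $\sum_i\delta^{i-1}z_i$ subject to all the constraints has an optimal solution, and every optimal solution reproduces the outputs of all the steps.*

**Proof.** Solving the steps in turn gives a feasible point $z^*$. Suppose that a feasible $z$ agrees with $z^*$ on the targets before $z_i$. By induction, $z$ is optimal in each earlier step and has the same outputs there. Hence $z_i\ge z_i^*$. So $z^*$ minimizes $(z_1,\dots,z_q)$ lexicographically, and a feasible point with the same targets has the same outputs.

By Cramer's rule, the cone of feasible directions at $z^*$ is generated by integer vectors with entries of absolute value at most $D!$ (see [19]). For such a generator $y$, the vector $(y_1,\dots,y_q)$ is zero or lexicographically positive. In the second case $\sum_i\delta^{i-1}y_i>0$, because $D!\,(\delta+\dots+\delta^q)<1$. Thus $z^*$ is optimal, and every optimal solution has the same targets. $\square$

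An *elementary step* defines a variable by one linear equation, or computes $\max\{a,a'\}$ by minimizing $z$ subject to $z\ge a$ and $z\ge a'$. Minima are obtained by changing signs. An integer coefficient with $B$ binary digits can be replaced, through copying and repeated doubling, by $O(B)$ new variables and equations with coefficients in $\{-1,0,1\}$. We make this replacement without further mention.

## 3. The main result

**Theorem 3.1.** *For every $n\ge3$ there exist coalitional linear programs, with constraint coefficients in $\{-1,0,1\}$, of the following sizes.*

*(i) One with $2^{O(\sqrt n\log^{5/2}n)}$ variables and $O(n^32^n)$ constraints that finds the prenucleolus of every $n$-person game.*

*(ii) One with $n^{O(1)}$ variables and $n^{O(n)}$ constraints that finds the prenucleolus of every $n$-person game.*

*(iii) For each integer $b\ge1$, one with $b\,n^{O(1)}$ variables and $n^{O(1)}(2^n+b)$ constraints that finds the prenucleolus of every $n$-person game with integer worths of absolute value at most $2^b$.*

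The three programs share the scheme of Section 3.1. They differ in how its constraints are written.

### 3.1. A sequential scheme of fixed length

We index the levels of the scheme of Maschler et al. [12] by dimension. For $k=1,\dots,d$ define

$$t_k=\max\{t:\dim L(t)\le d-k\},\qquad L_k=L(t_k),\qquad F_k=\{S\in\mathcal C:u(S)=0\ \ \forall u\in L_k\}.$$

Put $L_0=E$ and $F_0=\emptyset$, and let $\chi_k$ be the indicator function of $F_k$. Then $t_1$ is the largest excess at $\nu$, $t_1\ge\dots\ge t_d$, $F_1\subseteq\dots\subseteq F_d=\mathcal C$ and $L_d=\{0\}$. For $k<d$ the *gap* $\gamma_k=t_k-t_{k+1}$ satisfies

$$\gamma_k>0\iff\dim L_k=d-k.\tag{2}$$

Moreover,

$$S\notin F_{k-1}\ \Longrightarrow\ e(S,\nu)\le t_k.\tag{3}$$

This is clear for $k=1$. For $k>1$ we have $e(S,\nu)<t_{k-1}$, so $L(e(S,\nu))$ is a proper subspace of $L_{k-1}$ and has dimension at most $d-k$.

Consider the sets

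$$X_k=\Big\{x\in I:\ e(S,x)\le t_k+\sum_{j<k}\gamma_j\chi_j(S)\ \ \forall S\in\mathcal C\Big\}.$$

They are bounded, because of the constraints of the singletons.

**Lemma 3.1.** *We have $\nu\in X_k\subseteq\nu+L_k$. If $k<d$, then $\nu+u\in X_k$ for all $u\in L_k$ with $\|u\|_1\le\gamma_k$.*

**Proof.** Let $j(S)$ be the least $j$ with $S\in F_j$. The bound on $e(S,x)$ in $X_k$ telescopes to $t_{\min\{k,j(S)\}}$. Hence $\nu\in X_k$ by (3).

Let $\nu+u\in X_k$ and assume that $u\in L_{j-1}$ for some $j\le k$. Take $S\in\mathcal D(t_j)$. If $S\in F_{j-1}$, then $u(S)=0$. Otherwise $j(S)=j$, so $e(S,\nu+u)\le t_j\le e(S,\nu)$ and $u(S)\ge0$. By (1), $u\in L_j$. Induction gives $u\in L_k$.

Finally, let $u\in L_k$ with $\|u\|_1\le\gamma_k$. Adding $u$ to $\nu$ does not change the excesses of $F_k$. By (3), the other excesses remain at most $t_{k+1}+\gamma_k=t_k$. $\square$

Next we encode $F_k$ by one vector. Call coalitions $S_1,\dots,S_j$ *independent* if the forms $u\mapsto u(S_i)$ are linearly independent on $E$. Fix integer vectors $g_1,\dots,g_d\in E$ such that

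$$\det\big(g_i(S_l)\big)_{i,l\le j}\neq0\quad\text{for all }j\le d\text{ and all independent }S_1,\dots,S_j.\tag{4}$$

The product of these determinants is a non-zero polynomial of degree at most $n2^{n^2}$ in the first $n-1$ coordinates of the $g_i$. Thus these coordinates can be chosen in $\{0,\dots,n2^{n^2}\}$, independently of the game.

Suppose that $\gamma_k>0$. By (2), $L_k$ is cut out of $E$ by $k$ independent coalitions. By (4), it contains exactly one vector of the form

$$h_k=g_{k+1}+\sum_{i\le k}\alpha_ig_i.$$

A coalition outside $F_k$ extends those $k$ coalitions to an independent family. So (4) with $j=k+1$ gives

$$h_k(S)=0\iff S\in F_k\qquad(S\in\mathcal C).\tag{5}$$

By Cramer's rule there is a power of two $Q=2^{n^{O(1)}}$, depending only on $n$, that bounds both $\|h_k\|_1$ and the least common denominator of the entries of $h_k$. Let $\bar h_k$ be $h_k$ multiplied by this denominator. It is an integer vector with $\|\bar h_k\|_1\le Q^2$.

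**Algorithm 1.** Each step uses its own copies of the variables $x,x',\alpha,\beta,t$.

1. Minimize $t$ subject to $x\in I$ and $e(S,x)\le t$ for all $S\in\mathcal C$. Output the optimum, which is $t_1$.
2. For $k=1,\dots,d-1$:
   - **(A)** Maximize $\beta$ subject to $x,x'\in X_k$ and $x'-x=\beta g_{k+1}+\sum_{i\le k}\alpha_ig_i$. Output $\beta_k=\beta$ and $y_k=x'-x$.
   - **(B)** Minimize $t$ subject to $x\in X_k$ and
   $$e(S,x)\le t+\sum_{j<k}\gamma_j\chi_j(S)+Q\beta_k\chi_k(S)\quad\forall S\in\mathcal C.$$
   Output $t$ and $t_k-t$.
3. Output a point of $X_d$.

**Lemma 3.2.** *If $\gamma_k=0$, step (A) outputs $\beta_k=0$ and $y_k=0$. If $\gamma_k>0$, it outputs $\beta_k\ge\gamma_k/Q$ and $y_k=\beta_kh_k$. Step (B) outputs $t_{k+1}$ and $\gamma_k$. The last step outputs $\nu$.*

**Proof.** Step (A) is feasible with $x=x'=\nu$, and Lemma 3.1 gives $x'-x\in L_k$ in every feasible solution. If $\gamma_k=0$, then $x'-x$ vanishes on $k+1$ independent coalitions, and (4) forces $\beta=0$ and $\alpha=0$. If $\gamma_k>0$, then (4) forces $x'-x=\beta h_k$. The maximum exists because $h_k\ne0$ and $X_k$ is a polytope. The pair $x=\nu$, $x'=\nu+(\gamma_k/Q)h_k$ is feasible by Lemma 3.1.

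In step (B), the pair $(\nu,t_{k+1})$ is feasible because $\nu\in X_k\cap X_{k+1}$ and $Q\beta_k\ge\gamma_k$. Suppose that $(\nu+u,t)$ is feasible with $t<t_{k+1}$. Let $i$ be the largest index in $\{1,\dots,k\}$ with $\gamma_i>0$, or $i=0$ if there is none. Then $u\in L_k\subseteq L_i$, so $u(S)=0$ for $S\in F_i$.

For $S\in\mathcal D(t_{k+1})\setminus F_i$ the right-hand side in (B) is $t$, so $u(S)>0$. Such a coalition exists, since $\dim L_{k+1}<d-i=\dim L_i$. This contradicts (1).

Finally, $X_d=\{\nu\}$ by Lemma 3.1. $\square$

Algorithm 1 is not yet a sequence of steps in the sense of Section 2, because the coefficients $\chi_j(S)$ depend on the game. The next two lemmas remove this dependence.

### 3.2. Computing at the scale of a gap

**Lemma 3.3.** *Let $\varphi$ be a map with integer vector values, computed from the binary encoding of $\bar h_k$ by a Boolean circuit of size $s$, outputs included. There is a sequence of $O(s)+n^{O(1)}$ elementary steps, independent of the game, with the following property. Given $\beta_k$, $y_k$ and a number $w$ with $0\le w\le Q\beta_k$, it outputs $w\,\varphi(\bar h_k)$ if $\beta_k>0$, and $0$ if $\beta_k=0$. The same holds with $(\beta_k,y_k)$ replaced by any positive multiple of itself.*

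**Proof.** All the steps below are homogeneous, so zero inputs give zero outputs. Let $\beta=\beta_k>0$. We only use that $y_k=\beta h_k$.

For an entry $\eta$ of $h_k$, put $\xi=(\eta+Q)/(2Q)$. This is a rational number in $[0,1]$ with denominator at most $2Q^2$, and $\beta\xi$ is a fixed linear function of the inputs. Let $\epsilon=1$ if $2\xi>1$, and $\epsilon=0$ otherwise. A positive value of $2\xi-1$ is at least $1/(2Q^2)$, so

$$\beta\epsilon=\min\big\{\beta,\ \max\{0,\ 2Q^2(2\beta\xi-\beta)\}\big\}.$$

The number $2\xi-\epsilon$ again lies in $[0,1]$ and has denominator at most $2Q^2$. Repeating the operation gives $O(\log Q)$ binary digits of $\xi$, each multiplied by $\beta$. These digits determine $\xi$ in polynomial time by continued fractions [19, Section 6.1]. Hence a circuit of size $s+n^{O(1)}$ computes $\varphi(\bar h_k)$ from the digits of all the entries.

Change the scale of each digit by $w\epsilon=\min\{w,Q\beta\epsilon\}$. On values in $\{0,w\}$, negation is $z\mapsto w-z$, disjunction is the maximum and conjunction is the minimum. We thus obtain every output digit multiplied by $w$. Write each output integer as a difference of two non-negative integers, and recombine the digits by doubling and adding. $\square$

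### 3.3. A zero test of low degree

We write $[\,\cdot\,]$ for the $0/1$ value of a statement.

**Lemma 3.4.** *There are $\Delta=O(\sqrt n\log^{3/2}n)$ and a random construction, called a test, with the following properties. A test assigns to each $S\in\mathcal C$ a type $\tau(S)$ from a set of $n^{O(1)}$ types. To each $h\in\mathbb Z^n$ with $\|h\|_1\le Q^2$ it assigns integers $c_{\tau,T}(h)$, indexed by the types $\tau$ and the sets $T\subseteq N$ with $|T|\le\Delta$. Put*

$$P(h,S)=\sum_{T\subseteq S,\ |T|\le\Delta}c_{\tau(S),T}(h).$$

*(a) For every test, $P(h,S)\ge[h(S)=0]$ for all $h$ and $S$.*

*(b) For fixed $h$ and $S$, equality holds with probability at least $1-1/(2n)$.*

*(c) For every test, a circuit of size $2^{O(\Delta\log n)}$ computes all the $c_{\tau,T}(h)$ from $h$.*

**Proof.** Let $B=\log_2Q^2$. Choose $p$ uniformly among the first $4nB$ primes, and then $r$ uniformly in $\{0,\dots,p-1\}^n$. All these primes have at most $\ell=O(\log n)$ binary digits. The type of $S$ is $(|S|,\ r(S)\bmod p)$.

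Given $h$, let $a_i=(h_i+r_i)\bmod p$. For $0\le l<\ell$ and $T\subseteq N$, let $Y_l(T)$ be the number of $i\in T$ for which the $l$-th binary digit of $a_i$ is $1$. Then

$$\sum_l2^lY_l(S)=a(S)\equiv h(S)+r(S)\pmod p.\tag{6}$$

Let $\pi_l$ be the fraction of the numbers $0,\dots,p-1$ whose $l$-th digit is $1$, and let $m=\lceil\sqrt{n\ln(8n\ell)}\,\rceil$.

Fix a type $(\sigma,\rho)$. Let $W_l$ be the set of integers within distance $m$ of $\pi_l\sigma$, and let $W=\prod_lW_l$. By Lagrange interpolation there is a polynomial $G$, of degree at most $2m$ in each of its $\ell$ variables, with

$$G(Y)=\Big[\sum_l2^lY_l\equiv\rho\pmod p\Big]\qquad\forall Y\in W.$$

It takes integer values on $\mathbb Z^\ell$, because the Lagrange polynomials for consecutive integer nodes are, up to sign, products of two binomial coefficients. Define

$$f(Y)=G(Y)^2+\sum_l\prod_{j\in W_l}(Y_l-j)^2 .$$

Then $f=G$ on $W$, $f\ge1$ on $\mathbb Z^\ell\setminus W$, and $f$ has degree at most $\Delta=(4m+2)\ell$.

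Each $Y_l(T)$ is linear in the incidence vector of $T$. Therefore $T\mapsto f(Y(T))$ is a multilinear polynomial of degree at most $\Delta$ in that vector. Its coefficients are the integers

$$c_{(\sigma,\rho),T}(h)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(Y(T')).$$

Thus $P(h,S)=f(Y(S))$, where $f$ and $W$ are those of the type of $S$. If $Y(S)\in W$, then $P(h,S)=[\,p\mid h(S)\,]$ by (6). Otherwise $P(h,S)\ge1$. This proves (a).

For (b), a non-zero $h(S)$ has at most $B$ prime divisors, so $p$ divides it with probability at most $1/(4n)$. Given $p$, the $a_i$ are independent and uniform. By Hoeffding's inequality,

$$\Pr\big(Y(S)\notin W\big)\le2\ell\,e^{-2m^2/n}\le\frac1{4n}.$$

If neither event occurs, equality holds in (a).

For (c), there are $n^{\Delta+O(1)}$ coefficients. Each needs at most $2^\Delta$ evaluations of $f$, and each evaluation takes time $(2m+1)^\ell n^{O(1)}$. The total time is $2^{O(\Delta\log n)}$, and circuits simulate it with polynomial overhead. $\square$

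### 3.4. Proof of Theorem 3.1

Algorithm 1 contains at most $4n$ systems of the form

$$e(S,x)\le t+\sum_jw_j\chi_j(S)\qquad\forall S\in\mathcal C.\tag{7}$$

Here $t$ is a variable, and each weight $w_j$ is $\gamma_j$ or $Q\beta_j$, available from an earlier step. By Lemma 3.2, $0\le w_j\le Q\beta_j$, and $w_j>0$ exactly when $\gamma_j>0$. In that case $\chi_j(S)=[\bar h_j(S)=0]$ by (5). Terms with zero weight are read as zero throughout.

In each part we replace (7) by constraints with fixed coefficients, which are equivalent to (7) once the earlier outputs have their correct values. The resulting sequence of steps is well posed by Lemmas 3.2 and 3.3, and its last output is $\nu$. Lemma 2.1 then turns it into a single program.

**(i)** Draw $n^2$ independent tests $P_1,\dots,P_{n^2}$ from Lemma 3.4. We claim that, with probability at least $3/4$, the following holds for every game and every $S\in\mathcal C$:

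$$\text{there is }i\text{ such that }P_i(\bar h_j,S)=\chi_j(S)\text{ for all }j\text{ with }\gamma_j>0.\tag{8}$$

The vectors $\bar h_j$ are determined by the set $\{j:\gamma_j>0\}$ and by a list of $n-2$ coalitions whose first $j$ members cut out $L_j$ whenever $\gamma_j>0$. Counting also the choice of $S$, there are at most

$$2^{n-2}\cdot2^{n(n-2)}\cdot2^n=2^{n^2-2}$$

cases. In each case one test fails with probability at most $1/2$ by Lemma 3.4(b), so all of them fail with probability at most $2^{-n^2}$. The claim follows. Fix tests that satisfy (8).

Let $\varphi$ list the coefficients of all these tests. As soon as a weight $w_j$ is available, insert the steps of Lemma 3.3 for this weight. Their outputs are

$$z^{\,j}_{i,\tau,T}=w_j\,c^{(i)}_{\tau,T}(\bar h_j).$$

Replace (7) by

$$x(S)+t+\sum_j\ \sum_{T\subseteq S,\ |T|\le\Delta}z^{\,j}_{i,\tau_i(S),T}\ \ge\ v(S)\qquad\forall S\in\mathcal C,\ \ i=1,\dots,n^2.\tag{9}$$

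The double sum equals $\sum_jw_jP_i(\bar h_j,S)$. By Lemma 3.4(a) it is at least $\sum_jw_j\chi_j(S)$, and by (8) equality holds for some $i$. Hence (9) is equivalent to (7).

The constraints (9) have coefficients $0$ and $1$, and there are at most $4n^32^n$ of them. The variables and the remaining constraints number $2^{O(\Delta\log n)}=2^{O(\sqrt n\log^{5/2}n)}$. This proves (i).

**(ii)** Let $\mathcal P$ consist of the constant function $1$ and the functions

$$P_{p,c}(h,S)=\Big(\sum_{i\in S}(h_i\bmod p)-c\Big)^2,$$

where $p$ is one of the first $B+1$ primes and $c$ is an integer with $0<c<np$ and $p\nmid c$. This family has $n^{O(1)}$ members. They take non-negative integer values and have degree at most two in the incidence vector of $S$.

If $h(S)=0$, all members are at least $1$. If $0<|h(S)|\le Q^2$, one of the primes does not divide $h(S)$, and some member vanishes. So

$$\min_{P\in\mathcal P}P(h,S)=[h(S)=0].\tag{10}$$

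By Lemma 3.3, polynomially many steps output the coefficients of all the polynomials $w_jP(\bar h_j,\cdot)$. Replace (7) by

$$e(S,x)\le t+\sum_jw_jP^{(j)}(\bar h_j,S)$$

for all $S$ and all choices of one $P^{(j)}\in\mathcal P$ for each $j$. As in (9), each term is written as a sum of output variables. By (10) this system is equivalent to (7), and it has at most $2^n|\mathcal P|^n=n^{O(n)}$ constraints. This proves (ii).

**(iii)** We first bound the weights. The point $\nu$ is the only solution of $x(N)=v(N)$ together with the equations $e(S,x)=e(T,x)$ for all pairs that are tied at $\nu$. Indeed, let $u\neq0$ solve the homogeneous system, and let $t$ be the largest excess of a coalition with $u(S)\ne0$. Then $u$ or $-u$ violates (1).

By Cramer's rule, the entries of $\nu$ have a common denominator at most $n!$ and absolute value at most $n!\,2^{b+1}$. Hence positive gaps are at least $1/n!$, and all $|t_k|$ are at most $2^{b+n^{O(1)}}$. A bound of the same form holds for $\beta_k$, because $\|h_k\|_\infty\ge1/Q$ and $X_k\subseteq\{x\in I:x_i\ge v(\{i\})-t_1\ \forall i\}$.

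We can therefore fix a power of two $M=2^{b+n^{O(1)}}$ such that positive gaps are at least $1/M$ and the weights of each system (7) sum to at most $M$. The value $M$ is obtained by doubling a variable fixed at $1$. After step (A), compute

$$\mu_j=\min\{M,\ M^2Q\beta_j\}=M\,[\gamma_j>0].$$

Apply Lemma 3.3 to $M^2(\beta_j,y_j)$ with weight $\mu_j$. This gives the coefficients of $\mu_jP(\bar h_j,\cdot)$ for all $P\in\mathcal P$. Replace (7) by the following constraints, for all $S$, all indices $i$ that occur in (7), and all $P\in\mathcal P$:

$$e(S,x)\le t+\sum_jw_j,\qquad e(S,x)\le t+\sum_{j>i}w_j+\mu_iP(\bar h_i,S)+(M-\mu_i).\tag{11}$$

Every right-hand side in (11) is at least that of (7). This is clear for the first constraint. For the second, it follows from the choice of $M$ if $\mu_i=0$ or $P(\bar h_i,S)\ge1$. In the remaining case $S\notin F_i$, so $\chi_j(S)=0$ for all $j\le i$.

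One of these right-hand sides equals that of (7). Take the largest $i$ with $w_i>0$ and $S\notin F_i$, and choose $P$ with $P(\bar h_i,S)=0$. If there is no such $i$, take the first constraint. So (11) is equivalent to (7).

The program has $b\,n^{O(1)}$ variables and $n^{O(1)}(2^n+b)$ constraints. $\square$

## 4. Computational aspects

The objectives in Theorem 3.1 have geometric weights, as in [17]. The ratio $\delta$ is explicit and depends only on $n$, and also on $b$ in part (iii). The weights have encoding length polynomial in the number of variables. The program of part (iii) also works for any fixed real game once $b$ is large enough, since integrality was used only to choose $M$.

We do not propose these programs for numerical work. Their constants are large, and the bound on the variables in part (i) falls below $2^n$ only for very large $n$.

One may ask whether many constraints per coalition are really needed. For coalitional programs of low dimension they are.

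**Theorem 4.1.** *Suppose that a coalitional program with $D$ variables and arbitrary real coefficients finds the prenucleolus of every $n$-person game. Then, for each $k\ge0$, at most $2\binom{D+k}{k}$ coalitions have $k$ or fewer constraints. In particular, the number of constraints is at least*

$$\frac{(2^{n-1}-2)(n-2)}{\log_2(D+1)}.$$

**Proof.** For $T\in\mathcal C$, let $v_T$ equal $1$ on $T$ and $N\setminus T$, and $0$ on all other coalitions. In this game $e(S,-x)=e(N\setminus S,x)$ for $x\in I$. So $x$ and $-x$ have the same sorted excesses, and the prenucleolus is $0$ by uniqueness. Let $z_T$ be an optimal solution for $v_T$.

Let $S\in\mathcal C\setminus\{T,N\setminus T\}$. We claim that some constraint of $S$ is tight at $z_T$. Otherwise, raise the worth of $S$ to a small $\varepsilon\in(0,1)$. The feasible set does not grow and still contains $z_T$, so $z_T$ remains optimal and the prenucleolus remains $0$. Now $\mathcal D(\varepsilon)=\{T,N\setminus T,S\}$. The incidence vector of $S$ is not in the span of those of $T$ and $N$, so there is $u\in E$ with $u(T)=0$ and $u(S)>0$. This contradicts (1).

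Let $f_S$ be the product of the left-hand sides of the constraints of $S$. We have shown that $f_S(z_T)=0$ unless $S\in\{T,N\setminus T\}$, while feasibility gives $f_T(z_T)\ge1$. Hence the polynomials $f_S$ with $1\in S$ are linearly independent, and so are those with $1\notin S$. The polynomials of degree at most $k$ in $D$ variables form a space of dimension $\binom{D+k}{k}$. This gives the first assertion.

For the second, take $k=\lfloor(n-2)/\log_2(D+1)\rfloor$. Then $2\binom{D+k}{k}\le2(D+1)^k\le2^{n-1}$, so at least $2^{n-1}-2$ coalitions have more than $k$ constraints. $\square$

Thus a coalitional program for all games needs $n^{1/2-o(1)}2^n$ constraints in the dimension of Theorem 3.1(i). With $O(2^n)$ constraints it needs $2^{\Omega(n)}$ variables.

## 5. Illustrative example

We run Algorithm 1 on the three-player game of [17, Example 2.1]. Here $v(\{1,2\})=3$, $v(\{2,3\})=1$, $v(N)=4$, and all other worths are $0$. The vectors $g_1=(1,1,-2)$ and $g_2=(1,0,-1)$ satisfy (4).

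The first step gives $t_1=-1/2$, and $X_1$ is the segment between $(1/2,3,1/2)$ and $(5/2,1,1/2)$. Step (A) outputs $\beta_1=4$ and $y_1=(2,-2,0)$. So $h_1=g_2-g_1/2$ and $\bar h_1=(1,-1,0)$. This vector vanishes exactly on $F_1=\{\{3\},\{1,2\}\}$.

In this small case one member of $\mathcal P$ already equals $\chi_1$, namely

$$P_{2,1}(\bar h_1,S)=\big(|S\cap\{1,2\}|-1\big)^2.$$

Step (B) outputs $t_2=-3/2$ and $\gamma_1=1$. The last system includes

$$x_3\ge\tfrac12,\qquad x_1+x_2\ge\tfrac72,\qquad x_1\ge\tfrac32,\qquad x_2+x_3\ge\tfrac52,\qquad x(N)=4.$$

Its only solution is $\nu=(3/2,2,1/2)$.

## 6. Conclusions

A single linear program for the prenucleolus does not need a variable for each coalition. Subexponentially many variables suffice for all real games, with a number of constraints within a factor $O(n^3)$ of the number of coalitions. For coalitional programs of that dimension, some polynomial factor is necessary.

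Two questions remain open. The first is whether $n^{O(1)}$ variables and $n^{O(1)}2^n$ constraints can be achieved by one program for all real games; we have proved this for integer worths of polynomial length. The second is whether the same bounds hold for the nucleolus over the imputations when it differs from the prenucleolus. Our proof does not cover that case, because individual rationality can make $X_k$ much thinner than the gap $\gamma_k$.
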